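# Hiding Miscalibration from the Local Calibration Error with Learned Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

The Local Calibration Error (LCE) averages a classifier's residuals over neighborhoods in a feature space, and is meant to be a stricter test than the Expected Calibration Error (ECE). Recent methods learn that feature space together with the classifier, so the model chooses the neighborhoods on which it is judged. We ask how far the LCE of a fixed, miscalibrated classifier can be lowered by changing only its $d$-dimensional representation, and we answer this for the Gaussian kernel. First, every distribution, representation and bandwidth satisfies $\mathrm{ECE}^2\le 6\,\mathrm{LCE}\,(4d+2\log(1/\mathrm{LCE}))^d$, and the exponent $2$ is optimal. Second, for any miscalibrated classifier whose errors are not one-sided, the smallest attainable population LCE is $d^{-(1+o(1))d}$. The same holds for the maximum LCE. Third, on $n$ points in any dimension, $\mathrm{LCE}\ge\mathrm{ECE}^2/n$, and the order $1/n$ is attained. Finally, adding noise to the anchors gives a metric that no representation can push below the ECE.

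## 1 INTRODUCTION

A classifier can be calibrated on average and still be unreliable in parts of its input space. To detect this, Luo et al. (2022) introduced the Local Calibration Error, which compares predictions with labels among the neighbors of each anchor point. Their neighborhoods come from a pretrained feature map. Barbera et al. (2026) extend the metric to multiclass predictions and analyze it on the network's own features. They also propose LoCal Nets, in which one head outputs predictions and a second head outputs a representation. Both heads are trained so that the predictions agree with kernel estimates of the class frequencies.

Such a model can improve this agreement by correcting its predictions or by moving the points. We ask how much the second option achieves alone.

*Example.* A disease is determined by the input and affects $2\%$ of patients. A classifier always predicts $1/2$, so its ECE is $0.48$. We use $d=50$ features, as Barbera et al. do, and a Gaussian kernel of bandwidth one.

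Place all sick patients at the origin, together with healthy patients of mass $0.02-\delta$. Spread the others uniformly over the cube $\{\pm\sqrt{(\log 3)/2}\}^{50}$. A vertex has kernel similarity $k_0=3^{-50/4}$ to the origin, and average similarity $k_1=(2/3)^{50}\approx k_0/693$ to the cube. Choose $\delta<0.0014$ with $\delta k_0=(0.96+\delta)k_1$. Every vertex then sees a local disease frequency of exactly $1/2$, and the LCE is at most $\delta/2<0.0007$.

The example suggests that the attainable LCE decays exponentially in $d$. It decays faster, and we determine the rate.

**Our Contributions.** We study the smallest local error that a fixed classifier can attain over all representations (Section 4). Specifically, $(i)$ in Section 5 we bound the ECE in terms of the LCE, with no assumption on the data, the representation or the bandwidth; $(ii)$ in Section 6 we construct representations that match this bound, so the optimum is $\exp(-d\log d+O(d\log\log d))$; $(iii)$ in Section 7 we find the corresponding limit in terms of the sample size, and give a variant of the metric that cannot fall below the ECE.

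## 2 RELATED WORK

**Local Calibration.** Luo et al. (2022) show that the maximum LCE converges to the maximum calibration error as the bandwidth grows. Barbera et al. (2026) show that local calibration implies approximate strong calibration when the kernel estimator is consistent, which requires a vanishing bandwidth. They also bound the LCE from above. These results hold the representation fixed. We know of no earlier lower bound on the LCE in terms of the ECE that is uniform over representations.

Horowitz and Gal (2026) use the LCE as a benchmark metric, with a Gaussian kernel in 50 dimensions. Kobalczyk and van der Schaar (2026) smooth residuals in a learned representation in order to reveal miscalibration. We study the opposite objective.

**Manipulation and Kernel Metrics.** Haghtalab et al. (2024) ask whether a forecaster can lower a calibration measure by misreporting its predictions. In our problem the predictions never change. The kernel metrics of Kumar et al. (2018) and Widmann et al. (2019) are based on positive semidefinite quadratic forms in the residuals. The LCE divides by a kernel density, which removes that structure. Our variant in Section 7 applies the idea behind SmoothECE (Błasiok and Nakkiran, 2024) in feature space.

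**Normalized Averages.** Distribution-free *upper* bounds on local averages go back to Stone (1977) and Devroye and Wagner (1980). Lemma 2 is a bound of this kind, and we claim no priority for it. Its rate $(2/\sqrt3)^d$ also appears for ball averages in Aldaz (2016). Our problem requires a *lower* bound on local averages. The proof uses exponential weights in the spirit of Combes and Thomas (1973). The matching construction uses the determinant formula of Karlin and McGregor (1959).

## 3 BACKGROUND

**Definitions.** Let $X\in\mathcal X$ be an input, $\mathbf y\in\{0,1\}^C$ its one-hot label, and $f:\mathcal X\to\Delta^C$ a probabilistic classifier. The *residual* is
$$r(x)=f(x)-\mathbb E[\mathbf y\mid X=x]\in[-1,1]^C .$$
A binning of the predictions splits $\mathcal X$ into finitely many sets $B_b$ with probabilities $w_b>0$. We write $\mathbb E_b$ for expectation conditional on $X\in B_b$.

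A *representation* is a measurable map $\phi:\mathcal X\to\mathbb R^d$. The kernel is $k(u,v)=e^{-|u-v|^2/2}$. Rescaling $\phi$ accounts for every other bandwidth.

**Metrics.** The *local residual* of bin $b$ at $u\in\mathbb R^d$ is
$$\ell_b(u)=\frac{\mathbb E_b[k(u,\phi(X))\,r(X)]}{\mathbb E_b[k(u,\phi(X))]}.$$
We consider three metrics:
$$\mathrm{ECE}=\frac1C\sum_b w_b\|\mathbb E_b r\|_1,\qquad \mathrm{LCE}_\phi=\frac1C\sum_b w_b\,\mathbb E_b\|\ell_b(\phi(X))\|_1,$$
$$\mathrm{MLCE}_\phi=\max_b\ \operatorname*{ess\,sup}_{x\in B_b}\|\ell_b(\phi(x))\|_1 .$$
For the empirical distribution of a dataset, the last two are the metrics of Barbera et al. (2026). Note that $\mathrm{LCE}_\phi\le\min(1,\mathrm{MLCE}_\phi)$, and that the ECE does not depend on $\phi$.

## 4 DEFINING THE HIDING PROBLEM

**Definition 1 (Smallest Attainable Local Error).** For a fixed distribution, classifier and binning, let
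$$\Lambda_d=\inf_{\phi:\mathcal X\to\mathbb R^d}\mathrm{LCE}_\phi,\qquad \Lambda_d^{\max}=\inf_{\phi:\mathcal X\to\mathbb R^d}\mathrm{MLCE}_\phi .$$

As in a LoCal Net, $f$ need not be a function of $\phi$. By dominated convergence, $\mathrm{LCE}_\phi$ is continuous under almost sure convergence of $\phi$. For Euclidean inputs, $\Lambda_d$ is therefore unchanged if we restrict $\phi$ to ReLU networks.

Some errors cannot be hidden. If $v\cdot r\ge1$ throughout a bin for some vector $v$, then $v\cdot\ell_b\ge1$ for every representation. The next condition excludes such one-sided errors.

**Definition 2 (Two-Sided Errors).** The classifier has *two-sided errors* if the following holds for every bin and every $v\in\mathbb R^C$: when $v\cdot r\ge0$ almost surely on the bin, $v\cdot r=0$ almost surely on the bin.

The condition holds, for instance, when labels are determined by the inputs, $f$ has positive entries, and each bin contains every class. Indeed, $v\cdot r=0$ for a constant vector $v$. For any other $v$, we have $v\cdot r<0$ on inputs whose label maximizes $v$.

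## 5 BOUNDING GLOBAL ERROR BY LOCAL ERROR

Our first result shows that no representation hides miscalibration completely.

**Theorem 1 (ECE under Small LCE).** *For every distribution, classifier, binning and representation $\phi:\mathcal X\to\mathbb R^d$, and every $T\ge2$,*
$$\mathrm{ECE}^2\le(2T)^d\left(2\,\mathrm{LCE}_\phi+6\cdot4^de^{-T}\right).\tag{1}$$
*Hence $\mathrm{LCE}_\phi=0$ implies $\mathrm{ECE}=0$, and otherwise*
$$\mathrm{ECE}^2\le6\,\mathrm{LCE}_\phi\left(4d+2\log\frac1{\mathrm{LCE}_\phi}\right)^d.\tag{2}$$
*The exponent $2$ cannot be lowered, even when $d=1$ and the LCE is replaced by the MLCE.*

The proof is in Appendix B.1. The LCE dominates a quadratic form in which the kernel is divided by a density estimate of bandwidth $T$. This form need not be positive semidefinite, but its negative part is exponentially small in $T$. Its positive part controls the mean residual, up to the volume factor $(2T)^d$.

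## 6 HIDING MISCALIBRATION IN HIGH DIMENSION

The factor of order $d^d$ in (2) is necessary, for every miscalibrated classifier with two-sided errors. Write
$$\varepsilon_d=\left(\frac{10^5\log^2d}{d}\right)^d .$$

**Theorem 2 (Hiding by a Change of Representation).** *Suppose $X$ is atomless and $f$ has two-sided errors. For all sufficiently large $d$, there is a representation $\phi:\mathcal X\to\mathbb R^d$ with $\mathrm{MLCE}_\phi\le\varepsilon_d$.*

The proof is in Appendix B.2. In the introductory example, one point cancels the residual of a much heavier set. We continue this cancellation along a chain of about $d^2$ concentric spheres, with radii from about $d^{3/2}$ down to about $d^{1/2}$ (ignoring logarithms). The local residual is exactly zero everywhere on the chain except at its inner end. There we split the sphere into two nearby copies, which squares the remaining error.

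Together, the two theorems answer our question.

**Corollary 1 (Optimal Rate).** *Suppose $X$ is atomless, $f$ has two-sided errors, and $\mathrm{ECE}>0$. For all sufficiently large $d$,*
$$\frac{\mathrm{ECE}^2}{4\,(4d\log d)^d}\le\Lambda_d\le\Lambda_d^{\max}\le\varepsilon_d .$$
*Thus both quantities equal $\exp(-d\log d+O(d\log\log d))$. As $\varepsilon\to0$, the least dimension in which either metric can be brought below $\varepsilon$ is*
$$(1+o(1))\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)} .$$

The leading term depends neither on the number of classes nor on the size of the miscalibration.

Barbera et al. (2026) also define local calibration without bins, as uniform closeness of $f$ to the kernel estimate of the class frequencies. The construction applies to the population form of that definition.

**Corollary 2 (Local Calibration of Miscalibrated Classifiers).** *In Theorem 2, suppose also that $f$ is constant on each bin. Then $\phi$ can be chosen so that, for almost every $x$,*
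$$\left\|f(x)-\frac{\mathbb E[k(\phi(x),\phi(X))\,\mathbf y]}{\mathbb E[k(\phi(x),\phi(X))]}\right\|_1\le2\varepsilon_d .$$

Both corollaries are proved in Appendix B.3. Corollary 2 is compatible with Theorem 1 of Barbera et al., which lets the bandwidth vanish for fixed features. It shows that the consistency assumption of that theorem is essential.

## 7 AUDITING LOCAL CALIBRATION IN PRACTICE

On a finite dataset, the sample size imposes a second limit that does not depend on the dimension.

**Theorem 3 (Finite Samples).** *For the empirical distribution of any $n$ points, and any representation in any dimension, $\mathrm{LCE}_\phi\ge\mathrm{ECE}^2/n$. Conversely, there are binary datasets of size $n\to\infty$, with classifiers and representations, for which $\mathrm{ECE}\to1/6$ and $\mathrm{MLCE}_\phi=O(1/n)$.*

The proof is in Appendix B.4.

Our constructions exploit the fact that the LCE evaluates $\ell_b$ only at the data. An auditor can prevent this by perturbing each anchor at the scale of the bandwidth.

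**Proposition 1 (Noisy Anchors).** *Let $Z\sim N(0,I_d)$ be independent of $X$. For every $\phi$,*
$$\frac1C\sum_bw_b\,\mathbb E_b\|\ell_b(\phi(X)+Z)\|_1\ge\mathrm{ECE},$$
*with equality when $\phi$ is constant.*

*Proof.* By Bayes' rule, $\ell_b(\phi(X)+Z)=\mathbb E_b[r(X)\mid\phi(X)+Z]$. Now apply Jensen's inequality. ∎

## 8 CONCLUSIONS AND FUTURE WORK

**Conclusion.** A small LCE certifies global calibration for every representation, but the certificate weakens quickly with the dimension. A learned representation can reduce the LCE of a miscalibrated classifier to $d^{-(1+o(1))d}$, and no further. When the model supplies the features, the LCE should therefore be reported together with a global metric, or computed with noisy anchors.

**Limitations and Future Work.** Theorem 2 is an asymptotic existence result, and its construction uses the true residuals. Its constants are large, and by Theorem 3 its rate is not visible at practical sample sizes. We report no experiments, and we do not claim that trained LoCal Nets find such representations. The bounds in Corollary 1 differ by a factor $(\log d)^{O(d)}$, and we have not determined the best power of the logarithm in (2). Finally, our proofs are specific to the Gaussian kernel. The rate for the Laplacian kernel used by Luo et al. (2022) remains open.

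## References

- Aldaz, J. M. (2016). Local comparability of measures, averaging and maximal averaging operators. arXiv:1603.06392.
- Barbera, C., Perini, L., De Toni, G., Passerini, A., and Pugnana, A. (2026). Multiclass local calibration with the Jensen-Shannon distance. *AISTATS*. arXiv:2510.26566.
- Błasiok, J. and Nakkiran, P. (2024). Smooth ECE: Principled reliability diagrams via kernel smoothing. *ICLR*.
- Combes, J.-M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.*, 34.
- Devroye, L. and Wagner, T. J. (1980). Distribution-free consistency results in nonparametric discrimination and regression function estimation. *Ann. Statist.*, 8.
- Dvoretzky, A., Wald, A., and Wolfowitz, J. (1951). Relations among certain ranges of vector measures. *Pacific J. Math.*, 1.
- Haghtalab, N., Qiao, M., Yang, K., and Zhao, E. (2024). Truthfulness of calibration measures. *NeurIPS*.
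- Horowitz, I. and Gal, A. (2026). Neighborhood smoothing for calibration. arXiv:2610.09020.
- Karlin, S. and McGregor, J. (1959). Coincidence probabilities. *Pacific J. Math.*, 9.
- Kobalczyk, K. and van der Schaar, M. (2026). Discovery of hidden miscalibration regimes. arXiv:2605.13484.
- Kumar, A., Sarawagi, S., and Jain, U. (2018). Trainable calibration measures for neural networks from kernel mean embeddings. *ICML*.
- Luo, R., Bhatnagar, A., Bai, Y., Zhao, S., Wang, H., Xiong, C., Savarese, S., Ermon, S., Schmerling, E., and Pavone, M. (2022). Local calibration: Metrics and recalibration. *UAI*.
- Revuz, D. and Yor, M. (1999). *Continuous Martingales and Brownian Motion*, 3rd ed. Springer.
- Stone, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.*, 5.
- Vybíral, J. (2020). A variant of Schur's product theorem and its applications. *Adv. Math.*, 368.
- Widmann, D., Lindsten, F., and Zachariah, D. (2019). Calibration tests in multi-class classification: A unifying framework. *NeurIPS*.

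## A General Assumptions

### A.1 Notation

Logarithms are natural. For a finite signed measure $\sigma$ on a Euclidean space, $\|\sigma\|$ is its total variation and $\hat\sigma(\xi)=\int e^{i\xi\cdot x}d\sigma(x)$. With $\xi$ a standard Gaussian vector, we write
$$K\sigma(x)=\int k(x,y)\,d\sigma(y),\qquad \mathcal E(\sigma)=\iint k\,d\sigma\,d\sigma=\mathbb E|\hat\sigma(\xi)|^2 .$$

### A.2 Classical Results

The proof of Theorem 2 uses three known facts.

**(F1) Bessel densities** (Girsanov's theorem; see Revuz and Yor, 1999, Ch. XI). Let $m\ge3$, and let $G_t$ be the density of $N(0,t)$. For a continuous path $w:[0,t]\to\mathbb R$, put
$$\Phi(w)=\mathbf 1\{\min w>0\}\exp\left(-\int_0^t\frac{(m-1)(m-3)}{8\,w(u)^2}\,du\right).$$
The norm of Brownian motion in $\mathbb R^m$ has transition density $(R'/R)^{(m-1)/2}p_t(R,R')$, where
$$p_t(R,R')=G_t(R-R')\,\mathbb E\,\Phi(w)$$
and $w$ is a one-dimensional Brownian bridge from $R$ to $R'$ in time $t$. The kernel $p_t$ is symmetric and continuous, and satisfies the Chapman–Kolmogorov equation on $(0,\infty)$.

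**(F2) Non-colliding paths** (Karlin and McGregor, 1959, combined with F1). For positive $x_1<\dots<x_l$ and $y_1<\dots<y_l$,
$$\det[p_1(x_i,y_j)]=\prod_iG_1(x_i-y_i)\cdot\mathbb E\Big[\mathbf 1\{\text{no two paths meet}\}\prod_i\Phi(w_i)\Big],$$
where the $w_i$ are independent Brownian bridges from $x_i$ to $y_i$ in time one.

**(F3) Removing randomization** (Dvoretzky et al., 1951). On an atomless probability space, let $F$ be an integrable random vector. Let $\pi_\alpha$ be finitely many nonnegative measurable functions with sum one. Then there is a measurable partition $(S_\alpha)$ with $\mathbb E[F\mathbf 1_{S_\alpha}]=\mathbb E[F\pi_\alpha]$ for all $\alpha$.

## B Proofs

### B.1 Proof of Theorem 1

**Statement.** Inequalities (1) and (2) hold for every representation, and the exponent $2$ is optimal.

We begin with two lemmas.

**Lemma 1.** *For $0<\theta<2$, $z\in\mathbb R^d$ and every finite signed measure $\sigma$,*
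$$\left(\int e^{-\theta|x-z|^2/2}d\sigma(x)\right)^2\le(\theta(2-\theta))^{-d/2}\,\mathcal E(\sigma).$$

*Proof.* Translate so that $z=0$, and let $n_\theta$ be the density of $N(0,\theta I_d)$. The integral equals $\int\hat\sigma\,n_\theta$. By Cauchy–Schwarz, its square is at most $\mathcal E(\sigma)\int n_\theta^2/n_1$. The last integral is $(\theta(2-\theta))^{-d/2}$. ∎

**Lemma 2.** *For every probability measure $\mu$ on $\mathbb R^d$ and every $z$,*
$$\int\frac{k(x,z)}{K\mu(x)}\,d\mu(x)\le(4/3)^{d/2}.$$

*Proof.* Let $S<\infty$ be the integral restricted to a ball $B$. Put $g(x)=e^{-|x-z|^2/4}$, $H=g\mathbf 1_B/K\mu$ and $\sigma=H\mu$. Then $\int g\,d\sigma=S$. Since $H(x)H(y)\le\frac12(H(x)^2+H(y)^2)$,
$$\mathcal E(\sigma)\le\int H^2\,K\mu\,d\mu=S.$$
Lemma 1 with $\theta=1/2$ gives $S^2\le(4/3)^{d/2}S$. Now let $B$ increase to $\mathbb R^d$. ∎

*Proof of Theorem 1.* Fix a bin $b$ and a class $c$. Let $\mu$ be the law of $\phi(X)$ in the bin, and let $\nu(A)=\mathbb E_b[r_c(X)\mathbf 1\{\phi(X)\in A\}]$. Then $|\nu|\le\mu$. Put
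$$L=\int\frac{|K\nu|}{K\mu}\,d\mu .$$
We will prove
$$\nu(\mathbb R^d)^2\le(2T)^d\left(2L+6\cdot4^de^{-T}\right).\tag{3}$$
Averaging (3) with weights $w_b/C$ and applying Jensen's inequality gives (1).

**Step 1. A quadratic form below $L$.** Let $\psi(x)=e^{-|x|^2/(2T^2)}$ and $W=\psi*\mu$. Since $W\ge K\mu$, symmetrizing gives
$$L\ge I:=\int\frac{K\nu}{W}\,d\nu=\iint k(x,y)\,\frac{W(x)+W(y)}{2W(x)W(y)}\,d\nu(x)\,d\nu(y).$$
The double integral converges absolutely, because $\int (K\mu/W)\,d\mu\le1$.

Let $z\sim\mu$ and $Z,\xi\sim N(0,I_d)$ be independent, and put $a=Z/T$. Define
$$\psi_{z,a}(x)=\psi(x-z)\,e^{a\cdot(x-z)/2},\qquad\sigma_{z,a}=\frac{\psi_{z,a}}{W}\,\nu .$$
Since $1/\psi(x)=\mathbb E\,e^{a\cdot x}$,
$$\frac{\psi(x-z)+\psi(y-z)}2=\mathbb E_a\left[\psi_{z,a}(x)\,\psi_{z,a}(y)\cosh\frac{a\cdot(x-y)}2\right].$$
The average of the left side over $z$ is $(W(x)+W(y))/2$. Completing the square also gives
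$$k(x,y)\cosh\frac{a\cdot(x-y)}2=e^{|a|^2/8}\,\mathbb E_\xi\left[\cos\Big(\frac{a\cdot\xi}2\Big)e^{i\xi\cdot(x-y)}\right].$$
Substituting both identities, we obtain
$$I=\mathbb E\left[e^{|a|^2/8}\cos\Big(\frac{a\cdot\xi}2\Big)\,|\hat\sigma_{z,a}(\xi)|^2\right].\tag{4}$$
The first substitution is justified by absolute convergence and positivity of the integrand. The second is justified by (5) below.

**Step 2. The negative part is small.** We have
$$\psi_{z,a}(x)=e^{|Z|^2/8}\,\psi(x-z-TZ/2).$$
Lemma 2, rescaled to bandwidth $T$, gives $\|\sigma_{z,a}\|\le e^{|Z|^2/8}(4/3)^{d/2}$. Since $T\ge2$,
$$e^{|a|^2/8}\,|\hat\sigma_{z,a}(\xi)|^2\le e^{|a|^2/8}\,\|\sigma_{z,a}\|^2\le(4/3)^d\,e^{9|Z|^2/32}.\tag{5}$$
Moreover, $\cos(t/2)\ge\frac12-\frac32\mathbf 1\{|t|>2\}$, and the Chernoff bound gives
$$\Pr(|a\cdot\xi|>2\mid Z)\le2e^{-T+|Z|^2/8}.$$
Insert these estimates in (4). Since $\mathbb E\,e^{13|Z|^2/32}=(16/3)^{d/2}\le3^d$,
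$$L\ge\tfrac12\,\mathbb E\,\mathcal E(\sigma_{z,a})-3\cdot4^de^{-T}.\tag{6}$$

**Step 3. Recovering the mean.** Let $g_z(x)=e^{-|x-z|^2/(8T^2)}$. Then $\mathbb E_a[g_z(x)\psi_{z,a}(x)]=\psi(x-z)$, and so
$$\nu(\mathbb R^d)=\mathbb E\int g_z\,d\sigma_{z,a}.$$
Jensen's inequality and Lemma 1 with $\theta=1/(4T^2)$ give
$$\nu(\mathbb R^d)^2\le(2T)^d\,\mathbb E\,\mathcal E(\sigma_{z,a}).$$
Together with (6), this proves (3) and hence (1).

If $\mathrm{LCE}_\phi=0$, let $T\to\infty$. Otherwise take $T=2d+\log(1/\mathrm{LCE}_\phi)$. Since $6(4/e^2)^d\le4$, this gives (2).

**Step 4. Optimality of the exponent.** Let $f\equiv(1/2,1/2)$, let $X$ be uniform on $\{-t,0,t\}$, and let $\phi$ be the identity. Put $q=e^{-t^2/2}$. Choose the label probabilities so that $r_1$ takes the values $1/4,\,-q/2,\,1/4$ at the three points. Then
$$\mathrm{ECE}=\frac{1-q}6,\qquad K\nu(0)=0,\qquad K\nu(\pm t)=\frac{(1-q^2)^2}{12}.$$
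As $t\to0$, the ECE has order $t^2$, while the LCE and MLCE have order $t^4$. ∎

### B.2 Proof of Theorem 2

**Statement.** If $X$ is atomless and $f$ has two-sided errors, then for all large $d$ some $\phi:\mathcal X\to\mathbb R^d$ has $\mathrm{MLCE}_\phi\le\varepsilon_d$.

We first analyze a chain of spheres. We then build a signed measure from it, and finally realize that measure by a representation.

**Lemma 3 (Chain of Spheres).** *Let $m\ge3$, $J\ge2$ and $0<h\le1/3$. Put $R_j=(m+j)h$ and $P=[p_1(R_i,R_j)]_{i,j=1}^J$. Let $P^-$ be the submatrix with rows and columns $1,\dots,J-1$. Let $P^+$ be the submatrix with rows $1,\dots,J-1$ and columns $2,\dots,J$. Then*
$$\text{(a)}\ \ \det P^+\ge e^{-Jh^2/2}\det P^-,\qquad\qquad\text{(b)}\ \ P\succeq e^{-10/h^2}I_J .$$

*Proof.* (a) Apply (F2) to both determinants. The bridges for $P^+$ are obtained by adding the same function $t\mapsto ht$ to all the bridges for $P^-$. This preserves the event that no two paths meet. It cannot decrease $\Phi$, since $\Phi$ is nondecreasing in the path. The Gaussian prefactor is multiplied by $e^{-(J-1)h^2/2}$.

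(b) Fix a unit vector $x\in\mathbb R^J$, and let $Q(t)=\sum_{i,j}x_ix_j\,p_t(R_i,R_j)$. We estimate $Q$ at short times and then extrapolate.

Suppose $t\le h^2/4$. A bridge from $R_j$ to $R_j$ stays above $R_j/2$ with probability $1-e^{-R_j^2/(2t)}\ge1-e^{-2m^2}$. On that event $\Phi\ge e^{-1/8}$. Hence
$$0.88\,G_t(0)\le p_t(R_j,R_j)\le G_t(0).$$
The off-diagonal entries of each row sum to at most $2G_t(0)\sum_{l\ge1}e^{-2l^2}\le0.28\,G_t(0)$. Therefore
$$0.6\,G_t(0)\le Q(t)\le1.3\,G_t(0).$$
In particular,
$$Q(h^2/4)\ge1,\qquad\frac{Q(h^2/4)}{Q(h^2/8)}\ge\frac{0.6}{1.3\sqrt2}\ge e^{-5/4}.$$

Put $F_t=\sum_jx_j\,p_t(R_j,\cdot)$. By Chapman–Kolmogorov and Cauchy–Schwarz, for all $t,t'>0$,
$$Q\Big(\frac{t+t'}2\Big)=\langle F_{t/2},F_{t'/2}\rangle_{L^2}\le\sqrt{Q(t)Q(t')}.$$
A zero of $Q$ would thus force zeros at arbitrarily short times, so $Q>0$. Being continuous, $\log Q$ is convex. Its secant slope on $[h^2/8,h^2/4]$ is at least $-10/h^2$, and hence so is its secant slope on $[h^2/4,1]$. This gives $Q(1)\ge e^{-10/h^2}$. ∎

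**Lemma 4 (Cancellation).** *For all large $d$, there are finitely many compactly supported probability measures $\sigma_\alpha$ on $\mathbb R^d$, with three distinguished indices $*,+,-$, and real numbers $v_\alpha$, such that $\nu=\sum_\alpha v_\alpha\sigma_\alpha$ satisfies:*

1. *$v_*=1$ and $\sum_{\alpha\ne*}|v_\alpha|\le1/d$;*
2. *$K\nu=0$ on the support of $\sigma_\alpha$, for $\alpha\notin\{+,-\}$;*
3. *$|K\nu|\le(\varepsilon_d/d)\,K\sigma_\alpha$ on the support of $\sigma_\alpha$, for $\alpha\in\{+,-\}$.*

*Proof.* Write $\mathbb R^d=\mathbb R^m\times\mathbb R^s\times\mathbb R$ with $s=\lceil d/\log d\rceil$. The kernel factorizes over the three blocks. We apply Lemma 3 with
$$h^2=400/s,\qquad J=\lfloor s^2/10^4\rfloor .$$
Then $M:=e^{10/h^2}=e^{s/40}$ and $Jh^2/2\le s/50$.

**Step 1. The spheres.** Let $\omega_j$ be the uniform probability measure on the sphere of radius $R_j$ in $\mathbb R^m$. Define $A_j>0$ by letting $A_j^2$ be $(2\pi)^{-m/2}$ times the area of this sphere.

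For $|u|=R_i$, the norm of $u$ plus a standard Gaussian vector has density $A_j^2K\omega_j(u)$ at $R_j$. By (F1), this density also equals $(A_j/A_i)P_{ij}$. Hence
$$K\omega_j(u)=\frac{P_{ij}}{A_iA_j}\qquad\text{for }|u|=R_i.\tag{7}$$
Put $\eta=A_1/A_J\le1$. Since $m-1=d-s-2$ and $d^{s+2}\le d^3e^d\le10^d$,
$$\eta^2=\Big(\frac{m+1}{m+J}\Big)^{m-1}\le\Big(\frac{10^4\log^2d}{d}\Big)^{d-s-2}\le\varepsilon_d.\tag{8}$$

**Step 2. The cube and the coefficients.** Let $\chi$ be uniform on $\{\pm\sqrt{(\log3)/2}\}^s$. At every vertex $y$,
$$k(y,0)=k_0:=3^{-s/4},\qquad K\chi(y)=k_1:=(2/3)^s .$$
Note that $k_0/k_1\ge e^{s/8}$ and $\Theta:=k_1/k_0^2\ge1$.

Let $P'$ be $P$ with its $(J,J)$ entry multiplied by $\Theta$, and let $q=(P')^{-1}e_1$. Since $P'\succeq P$, Lemma 3(b) gives
$$|q_j|\le M\ \text{ for all }j,\qquad 1/P_{11}\le M .$$
By Cramer's rule and symmetry, $|q_J|=\det P^+/\det P'$. The Schur complement formula and $P_{JJ}\le1$ give $\det P'\le\Theta\det P^-$. Lemma 3(a) then yields $|q_J|\ge e^{-s/50}/\Theta$. Consequently, $N:=q_JA_J/k_0$ satisfies
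$$|N|\ge A_J\,e^{-s/50}\,\frac{k_0}{k_1}\ge A_JM\,e^{s/16}.\tag{9}$$

**Step 3. Splitting the inner sphere.** For $0<\eta\le1$, the mean value theorem gives
$$D_\eta:=\frac{e^{-1/2}-e^{-(1+\eta)^2/2}}{\eta}\ge\frac14 .\tag{10}$$
Put $\lambda_0=1/P_{11}-q_1$ and $\lambda_1=(q_1+\lambda_0/e)/D_\eta$. Then $|\lambda_0|\le2M$ and $|\lambda_1|\le8M$. Define a signed measure on $\mathbb R$ by
$$\zeta=-\lambda_0e^{-1/2}\delta_1+\lambda_1\frac{\delta_1-\delta_{1+\eta}}{\eta}.$$
It satisfies $K\zeta(0)=q_1$ and $\|\zeta\|\le18M/\eta$.

The function $z\mapsto k(z,0)-e^{-1/2}k(z,1)$ is $2$-Lipschitz and vanishes at $1$. Also $|K(\delta_1-\delta_{1+\eta})|\le\eta^2/2$ at both $1$ and $1+\eta$. Therefore
$$|K\zeta(z)+\lambda_0k(z,0)|\le2|\lambda_0|\eta+|\lambda_1|\eta/2\le8M\eta\qquad\text{for }z\in\{1,1+\eta\}.\tag{11}$$

**Step 4. Assembling the measure.** Define $\nu$ by
$$N\nu=A_1\,\omega_1\otimes\delta_0\otimes\zeta+\sum_{1<j<J}q_jA_j\,\omega_j\otimes\delta_0\otimes\delta_0+N\,\omega_J\otimes\chi\otimes\delta_0 .$$
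Its components are
$$\sigma_*=\omega_J\otimes\chi\otimes\delta_0,\qquad\sigma_j=\omega_j\otimes\delta_0\otimes\delta_0\quad(1<j<J),$$
$$\sigma_-=\omega_1\otimes\delta_0\otimes\delta_1,\qquad\sigma_+=\omega_1\otimes\delta_0\otimes\delta_{1+\eta}.$$
Since $A_j\le A_J$ and $A_1/\eta=A_J$, inequality (9) gives
$$\sum_{\alpha\ne*}|v_\alpha|\le\frac{(18+J)MA_J}{|N|}\le(18+J)e^{-s/16}\le\frac1d$$
for large $d$. This is property 1.

On the support of $\sigma_i$ with $1<i<J$, equation (7) and $K\chi(0)=k_0$ give
$$NA_i\,K\nu=\sum_jP_{ij}q_j=(P'q)_i=0 .$$
On the support of $\sigma_*$,
$$NA_J\,K\nu=k_0\sum_{j<J}P_{Jj}q_j+\frac{k_1}{k_0}P_{JJ}q_J=k_0(P'q)_J=0 .$$
This is property 2.

Finally, consider a point $(u,0,z)$ in the support of $\sigma_\pm$. From $(P'q)_1=1$ we get $\sum_{j>1}P_{1j}q_j=P_{11}\lambda_0$. At this point, therefore,
$$NA_1\,K\nu=P_{11}\big(K\zeta(z)+\lambda_0k(z,0)\big),\qquad K\sigma_\pm=P_{11}/A_1^2 .$$
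By (11), (9) and (8), for large $d$,
$$\frac{|K\nu|}{K\sigma_\pm}\le\frac{8M\eta A_1}{|N|}\le8e^{-s/16}\eta^2\le\frac{\varepsilon_d}d .$$
This is property 3. ∎

*Proof of Theorem 2.* There are finitely many bins, so it suffices to construct $\phi$ on one bin. Write $\bar r=\mathbb E_br$.

**Step 1. A subpopulation with the opposite residual.** The convex set
$$\mathcal Z=\{\mathbb E_b[\pi r]:\ \pi:B_b\to[0,1]\text{ measurable}\}$$
contains $0$ and $\bar r$. Suppose $0$ were not in its relative interior. Then some linear functional $v$ would be nonnegative on $\mathcal Z$ and not identically zero there. Taking $\pi=\mathbf 1\{v\cdot r<0\}$ shows that $v\cdot r\ge0$ almost surely. Definition 2 then forces $v\cdot r=0$ almost surely, a contradiction.

Hence there are $\delta\in(0,1]$ and $\pi':B_b\to[0,1]$, both independent of $d$, with $\mathbb E_b[\pi'r]=-\delta\bar r$. The function $\pi''=(\pi'+\delta)/8$ satisfies
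$$\mathbb E_b[\pi''r]=0,\qquad\delta/8\le\pi''\le1/4 .$$

**Step 2. Assigning inputs to components.** Take $d\ge32/\delta$ large enough for Lemma 4, and put $\kappa=1/\sum_\alpha v_\alpha\in(0,2]$. For $\alpha\ne*$, define
$$\pi_\alpha=\kappa\max(v_\alpha,0)+\kappa\max(-v_\alpha,0)\,\frac{\pi'}{\delta}+\mathbf 1\{\alpha\in\{+,-\}\}\,\pi'' .$$
These functions sum to at most $2/(d\delta)+1/2\le1$. Let $\pi_*=1-\sum_{\alpha\ne*}\pi_\alpha$. Then
$$\mathbb E_b[\pi_\alpha r]=\kappa v_\alpha\bar r\ \text{ for every }\alpha,\qquad\mathbb E_b\pi_\pm\ge\delta/8 .$$
By (F3) with $F=(1,r)$, there is a partition $(S_\alpha)$ of the bin with the same masses and residual integrals.

**Step 3. Spreading each part over its component.** Apply (F3) repeatedly to split each $S_\alpha$ into halves with equal integrals of $(1,r)$. Recording the successive halves gives a map $S_\alpha\to\{0,1\}^{\mathbb N}$. Under this map, the probability measure and each coordinate of the residual measure push forward to multiples of the fair coin-tossing measure.

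Compose it with a Borel map into the support of $\sigma_\alpha$ that sends the coin-tossing measure to $\sigma_\alpha$. This defines $\phi$ on the bin. The law $\mu$ of $\phi(X)$ in the bin satisfies $\mu\ge(\delta/8)\sigma_\pm$, and
$$\ell_b=\kappa\,\bar r\,\frac{K\nu}{K\mu}.$$
By Lemma 4, $\ell_b$ vanishes on the supports of all components other than $\sigma_\pm$. On those two, $\|\bar r\|_1\le2$ gives
$$\|\ell_b\|_1\le2\cdot2\cdot\frac8\delta\cdot\frac{\varepsilon_d}d\le\varepsilon_d .\qquad∎$$

### B.3 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* The upper bound is Theorem 2. For the lower bound, take $T=2d\log d$ in (1):
$$\mathrm{ECE}^2\le2(4d\log d)^d\,\mathrm{LCE}_\phi+6\Big(\frac{16\log d}{d}\Big)^d .$$
For large $d$, the last term is at most $\mathrm{ECE}^2/2$. The claim about the least dimension follows by inverting $\log(1/\varepsilon)=(1+o(1))\,d\log d$, since both infima are nonincreasing in $d$. ∎

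*Proof of Corollary 2.* Since $f$ is constant on $B_b$, the kernel estimate of the class frequencies computed within that bin equals $f-\ell_b$. Each bin is mapped into a compact set, on which its own kernel density has a positive minimum.

Translate these sets far apart. The within-bin estimates do not change, and the contribution of the other bins tends to zero uniformly. For sufficiently large separations, the unbinned estimate is within $\varepsilon_d$ of the within-bin estimate. ∎

### B.4 Proof of Theorem 3

**Statement.** On $n$ points, $\mathrm{LCE}_\phi\ge\mathrm{ECE}^2/n$, and the order $1/n$ is attained even by the MLCE.

*Proof.* **Lower bound.** Fix a class and a bin with $l\le n$ points. Let $\rho\in[-1,1]^l$ be the vector of residuals, and let $K$ be the kernel matrix.

We use the trace inequality behind Vybíral (2020). The entrywise square root of $K$ is again a Gaussian kernel matrix. So there are unit vectors $u_i\in\mathbb R^l$ with $(u_i\cdot u_j)^2=K_{ij}$. For $S=\sum_i\rho_iu_iu_i^\top$,
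$$\Big(\sum_i\rho_i\Big)^2=(\operatorname{tr}S)^2\le l\operatorname{tr}(S^2)=l\,\rho^\top K\rho\le l\sum_i|(K\rho)_i|\le l^2\sum_i\frac{|(K\rho)_i|}{(K\mathbf 1)_i}.$$
Dividing by $l^2$ shows that the squared mean residual is at most $l$ times the mean absolute local residual. Averaging over bins and classes with Jensen's inequality gives $\mathrm{ECE}^2\le n\,\mathrm{LCE}_\phi$.

**Construction.** Let $f\equiv(1/2,1/2)$, $N\ge64$ and $j=\lfloor\sqrt{N/e}\rfloor$. In $\mathbb R^N\times\mathbb R$, place:

- one negative example at $(\sqrt{\log N}\,e_i,0)$ for each $i\le N$;
- $N+j$ positive examples at $(0,1)$;
- $N$ negative examples at $(0,1+\eta)$.

Then $n=3N+j$ and $\mathrm{ECE}=(N-j)/(2n)\to1/6$.

Count negative examples with sign $+1$ and positive examples with sign $-1$. At each of the first $N$ points, the signed kernel sum is
$$2-\frac1N-\frac{j}{\sqrt{eN}}-\sqrt N\,\eta\,D_\eta .$$
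This is positive as $\eta\to0$. By (10), it is negative at $\eta=8/\sqrt N$. Choose $\eta\le8/\sqrt N$ at which it vanishes.

At $(0,z)$ with $z\in\{1,1+\eta\}$, the signed kernel sum has absolute value at most
$$\big|\sqrt N\,k(z,0)-j\,k(z,1)\big|+N\eta^2/2\le1+2\sqrt N\eta+N\eta^2/2\le49 .$$
The unsigned kernel sum there is at least $N$. Hence $\mathrm{MLCE}_\phi\le49/N=O(1/n)$. ∎
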